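# Prediction Is as Hard as Simulation: Randomised Time Complexity of Speed Priors and $Kt$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed priors predict efficiently computable sequences with few errors, but the known ways to compute them are slower than the process being predicted. Diagonalisation shows that deterministic predictors cannot escape this cost. We determine when randomised predictors can. Any predictor that makes at most $m$ errors on strings of $Kt$ complexity $O(\log T)$ can be used to simulate an arbitrary $T$-step computation, on an input of length $O(\log T)$, in randomised time $2^{O(\sqrt{\log T\log m})}$. Any test that distinguishes strings of complexity at most $\varepsilon n$ from random strings yields such a predictor. Hence every language in $\mathsf E$ reduces uniformly, in randomised time $2^{O(\sqrt{n\log n})}$ and with queries of linear length, to approximating $Kt$ or either of two speed priors. It follows that $Kt$ and Schmidhuber's speed prior require exponential randomised time if and only if $\mathsf E$ does. The same condition characterises the impossibility of universal prediction in fixed polynomial time.

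## 1 Introduction

A predictor reads the output of an unknown program one bit at a time and guesses each bit before seeing it. If the program is short and fast, few errors are necessary. The speed prior $S_{\rm Fast}$ of Schmidhuber (2002) and its variant $S_{Kt}$ (Filan, Hutter and Leike, 2016) both make $O(Kt(x))$ errors on a string $x$, where $Kt$ is the time-bounded complexity of Levin (1984). However, the algorithms for these priors run all the candidate programs, including the true one. Can a predictor learn a process without paying to simulate it?

Filan et al. prove that neither prior can be approximated in deterministic polynomial time, and leave the gap to their upper bounds open. Their proof constructs the sequence that always contradicts the predictor. This argument fails against a randomised predictor, because the contradicting sequence is then random and need not have a short program.

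The corresponding question for $Kt$ has a longer history. Allender et al. (2006) show that $R_{Kt}=\{x:Kt(x)\ge |x|/2\}$ is hard for $\mathsf{EXP}$ under nonuniform and nondeterministic reductions, and for $\mathsf{PSPACE}$ under uniform randomised reductions. Together, these results show that $Kt$ is computable in randomised polynomial time exactly when $\mathsf{EXP}=\mathsf{BPP}$ (see also Liu and Pass, 2021). Combining them composes a running time $\tau$ with itself, so nothing follows once $\tau(\tau(n))$ is exponential. This half-exponential loss goes back to Impagliazzo and Wigderson (2001). It has been removed for computations of small space or small depth (Trevisan and Vadhan, 2007; Chen and Tell, 2021; Chen, Rothblum and Tell, 2022), but to our knowledge not for general sequential computations.

Our first main contribution, in Section 3, is that a predictor with few errors speeds up every deterministic exponential-time computation, whatever its space or depth. We encode the computation so that guesses about its future can be checked. We then let the predictor guess, and simulate only where it is wrong. Our second main contribution, in Section 4, converts a test for low complexity into a predictor with $O(Kt)$ errors.

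Section 5 draws the consequences for time complexity. In particular,
$$\mathsf E\subseteq \mathsf{BPTIME}^{R_{Kt}}\big(2^{O(\sqrt{n\log n})}\big),$$
with queries of length $O(n)$. Thus $Kt$ and $S_{\rm Fast}$ have the same randomised complexity as the hardest problems in $\mathsf E$, up to a linear change of input length and a subexponential factor. We also show that fast universal prediction is possible exactly when all of $\mathsf E$ has subexponential randomised algorithms.

The reductions and equivalences are unconditional. The resulting randomised lower bounds assume that $\mathsf E$ is hard, and for $Kt$ and $S_{\rm Fast}$ this assumption is also necessary.

## 2 Preliminaries

### 2.1 Setup and notation

Let $\mathbb B=\{0,1\}$. We write $x_{1:i}$ and $x_{<i}$ for the first $i$ and $i-1$ bits of $x$. Logarithms are binary. The *density* of a subset of a finite set is the fraction of elements it contains. Randomised algorithms succeed with probability at least $2/3$ unless stated otherwise.

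Let $\mathsf E=\mathsf{DTIME}(2^{O(n)})$. We say that **$\mathsf E$ is hard** if $\mathsf E\not\subseteq\mathsf{BPTIME}(2^{\delta n})$ for some $\delta>0$. This follows if $\mathsf E$ requires exponential-size circuits, and it implies $\mathsf{EXP}\ne\mathsf{BPP}$.

### 2.2 $Kt$, $S_{\rm Fast}$ and $S_{Kt}$

Fix a universal monotone machine $U$ with polynomial simulation overhead. Let $t(p,x)$ be the time at which $U$ has printed $x$ having read exactly $p$, or $\infty$ if this does not happen. Then
$$Kt(x)=\min_p\{|p|+\log t(p,x)\},\qquad S_{Kt}(x)=\sum_p\frac{2^{-|p|}}{t(p,x)},$$
$$S_{\rm Fast}(x)=\sum_{i\ge1}2^{-i}\sum_{p:\,|p|+\log t(p,x)\le i}2^{-|p|}.$$

Both priors are semimeasures: their total mass is at most $1$, and $S(x0)+S(x1)\le S(x)$. Keeping only an optimal program gives, for both,
$$S(x)\ge 2^{-2Kt(x)}.\tag{1}$$

We use two standard properties of $Kt$.

- **(K1)** If a machine $M$ prints $x$ from an input $w$ in $t$ steps, then $Kt(x)\le c_U(|w|+\log t)+O_M(1)$, where $c_U$ depends only on $U$.
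- **(K2)** Fewer than $2^{k+1}$ strings of any given length have $Kt\le k$, and they can be listed in time $2^{O(k)}$.

Our results about $Kt$ hold equally for plain and prefix-free machines.

### 2.3 Predictors and tests

**Definition 1.** A function $P:\mathbb B^*\to\mathbb B$ is a *$(k,L,m)$-predictor* if, for every $y\in\mathbb B^L$ with $Kt(y)\le k$, there are at most $m$ positions $i$ with $P(y_{<i})\ne y_i$.

**Definition 2.** Let $D$ be a randomised procedure that accepts $x$ with probability $\alpha(x)$. It is an *$\varepsilon$-test* if, for all large $n$, every $x\in\mathbb B^n$ with $Kt(x)\le\varepsilon n$ satisfies
$$\alpha(x)\ge \mathbb E_{x'\in\mathbb B^n}[\alpha(x')]+1/4.$$

Randomised predictors reduce to Definition 1.

**Lemma 3.** Suppose a randomised predictor makes at most $m$ errors in expectation on each $y\in\mathbb B^L$ with $Kt(y)\le k$. For each history, let $P$ be the majority of $O(k+\log L)$ independent runs. Then $P$ is a $(k,L,3m)$-predictor with probability at least $0.99$.

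*Proof.* On each such $y$, at most $3m$ positions have error probability above $1/3$. By (K2) and Hoeffding's inequality, with probability $0.99$ the majority is correct at all other positions of all these strings. ∎

We evaluate such a random function on demand and store its answers.

### 2.4 Algebraic tools

Besides the Schwartz–Zippel lemma, we use the following results.

- **Low-degree testing** (Rubinfeld and Sudan, 1996). Let $q>2d+2$ be prime and $f:\mathbb F_q^v\to\mathbb F_q$. Put
$$f^y(x)=\sum_{j=1}^{d+1}(-1)^{j+1}\binom{d+1}{j}f(x+jy).$$
If $f$ has total degree at most $d$, then $f^y=f$ for all $y$. If $\Pr_{x,y}[f^y(x)\ne f(x)]\le\rho_0:=1/(10(d+2)^2)$, then $f$ differs from a polynomial of total degree at most $d$ on a set of density at most $2\rho_0$.
- **Unique decoding** (Welch and Berlekamp, 1986). A univariate polynomial of degree less than $q/3$ can be recovered in time $q^{O(1)}$ from its table of values on $\mathbb F_q$ with fewer than $q/3$ errors.
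- **List decoding** (Sudan, 1997). Given at most $N$ points of $\mathbb K^2$, where $\mathbb K$ is a finite field, all polynomials of degree at most $L$ through more than $2\sqrt{LN}$ of them can be listed in time polynomial in $N$ and $|\mathbb K|$.
- **Leftover hashing** (Impagliazzo, Levin and Luby, 1989). If $G$ is drawn from a universal family of hash functions with $\kappa$ output bits, and $x$ is uniform on a set $X$, then $(G,G(x))$ is within statistical distance $\frac12\sqrt{2^\kappa/|X|}$ of uniform.

## 3 Simulation by prediction

**Theorem 4** (*Prediction speeds up computation*). For every deterministic Turing machine $M$ there are a constant $c$ and a randomised oracle algorithm $A$ with the following property. Let $|z|\le\ell$ and $2\le m\le2^\ell$, and suppose that $M$ halts on $z$ within $2^\ell$ steps. There is a length $L$, computed from $\ell$ and $m$, such that given any $(c\ell,L,m)$-predictor, $A(z,\ell,m)$ decides whether $M$ accepts $z$ with probability at least $0.9$. Both $L$ and the running time are
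$$2^{O(\sqrt{\ell\log m})}.$$

We encode each prefix of the computation by polynomials that can be checked and updated locally. Prediction along the coordinates of these polynomials compresses them to short sketches. Prediction along time then lets us jump from one sketch to a much later one.

Constants in this section depend on $M$. We assume that $\ell$ is large, since otherwise $A$ can run $M$. Put
$$\lambda=\lceil\sqrt{\ell\log m}\rceil,\qquad v=\lceil\sqrt{\ell/\log m}\rceil.$$
Then
$$\ell\le v\lambda\le4\ell,\qquad v\log m\le2\lambda,\qquad v\le\lambda,\qquad \log m\le\lambda.$$
Call a quantity **small** if it is $2^{O(\lambda)}$. Thus $\ell$ and $(20m)^v$ are small, and the $v$th power of a small quantity is $2^{O(\ell)}$.

### 3.1 The computation as a recurrence

After multiplying $\ell$ by a constant, we may assume that $M$ has one tape, with cells $0,1,2,\dots$ and input in cells $1,\dots,|z|$. We may also assume that the head starts and halts on cell $1$ and never visits cell $0$. A halted configuration repeats forever.

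Put $T=2^\ell$, $R=T+3$ and $N=(T+1)R$. Encode the contents of a cell, including the state if the head is there, by an element of $\{1,\dots,\nu\}$ for a constant $\nu$. For $0\le\tau\le T$ and $0\le j<R$, let $W(\tau R+j)$ be the contents of cell $j$ at time $\tau$. The answer can be read from $W(TR+1)$.

Define $\phi(a_0,a_1,a_2,a_3)$ on $\{0,\dots,\nu\}^4$ as follows. It is $0$ if $a_0=0$. Otherwise it is the new contents of a cell whose neighbourhood was $(a_1,a_2,a_3)$, with $0$ read as a blank cell. Over the large prime field $\mathbb F$ chosen below, Lagrange interpolation makes $\phi$ a polynomial of degree at most $4\nu$ that vanishes whenever $a_0=0$.

Let $Q>N+R+1$ and $t_0=|z|+2$. For $0\le t\le N$, define $W_t:\mathbb Z_Q\to\mathbb F$ to equal $W$ on $[0,t)$ and $0$ on $[t,Q)$. Put $J_t=\{0,\dots,t_0-1\}\cup\{t\}$. The values of $W_t$ on $J_t$ are known without running $M$.

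**Lemma 5.** For $t_0\le t\le N$, the function $W_t$ is the only $X:\mathbb Z_Q\to\mathbb F$ that agrees with $W_t$ on $J_t$ and satisfies
$$X(i)=\phi\big(X(i-1),X(i-R-1),X(i-R),X(i-R+1)\big)\qquad(i\notin J_t).\tag{2}$$

*Proof.* We first check (2) for $W_t$. For $i>t$, both sides vanish. For $i<t$, any negative index wraps around to a position above $N$, where $W_t$ is zero. If $t_0\le i<R$, the rule therefore gives a blank, as required. If $i\ge R$, then (2) is the transition rule of $M$. Crossing the end of a row is harmless because the first and last cells of every row are blank.

For uniqueness, $X(t)=0$ and (2) force $X=0$ on $[t,Q)$. Equation (2) then determines $X(t_0),\dots,X(t-1)$ in order. ∎

### 3.2 A checkable encoding

The following encoding is a simple form of the incrementally updatable proofs of Naor, Paneth and Rothblum (2019). It uses arithmetisation as in Babai et al. (1991) and degree reduction as in Shen (1992). We give it in full because we need the valid encoding to be unique.

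For $1\le a\le v$, let $h_a$ be the least prime above $2^{3\lambda+a-1}$. These primes are distinct and at most $h:=2^{4\lambda}$. Take $Q=\prod_a h_a$, so that $Q\ge T^3>N+R+1$. Put
$$d=(4\nu+1)vh^2,$$
and let $\mathbb F=\mathbb F_q$, where $q$ is the least prime above $d^3$. Both $d$ and $q$ are small.

Let $H_a=\{0,\dots,h_a-1\}\subset\mathbb F$ and $H=\prod_aH_a$. The Chinese remainder theorem identifies $i\in\mathbb Z_Q$ with $[i]=(i\bmod h_a)_a\in H$. Let $\chi_{a,x}$, for $x\in H_a$, be the Lagrange basis on $H_a$, and put
$$\chi_i(u)=\prod_a\chi_{a,\,i\bmod h_a}(u_a).$$

Subtraction in $\mathbb Z_Q$ acts on each coordinate separately. Hence for each integer $o$ there is a map $\pi_o:\mathbb F^v\to\mathbb F^v$ with $\pi_o[i]=[i-o]$, whose $a$th coordinate is a polynomial in $u_a$ alone, of degree less than $h_a$. Define operators on polynomials by
$$(\mathcal Cf)(u)=f(u)-\phi\big(f(\pi_1u),f(\pi_{R+1}u),f(\pi_Ru),f(\pi_{R-1}u)\big),$$
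$$(I_af)(u)=\sum_{x\in H_a}\chi_{a,x}(u_a)\,f(u_1,\dots,u_{a-1},x,u_{a+1},\dots,u_v).$$
The operator $I_a$ preserves values on $H$, makes the degree in $u_a$ less than $h_a$, and does not increase the degree in any other variable.

The **encoding** of $W_t$ is the map $\Pi_t=(f_0,\dots,f_v):\mathbb F^v\to\mathbb F^{v+1}$ given by
$$f_0=\sum_{i<t}W(i)\chi_i,\qquad f_a=I_a\cdots I_1\mathcal Cf_0\quad(1\le a\le v).$$
Each component has total degree at most $4\nu vh^2+vh\le d$. For $t>N$, put $\Pi_t=\Pi_N$. By running $M$, we can compute $\Pi_t(u)$ in time $2^{O(\ell)}$.

**Lemma 6** (*Updating*). $\Pi_{t_0}$ can be evaluated in small time. For $t\ge t_0$, $\Pi_{t+1}$ can be evaluated in small time with an oracle for $\Pi_t$.

*Proof.* Assume $t<N$, and write $\Pi_t=(f_a)_a$ and $\Pi_{t+1}=(f'_a)_a$. Four values of $f_0$ give $W(t)$ by the recurrence. We can therefore evaluate $f'_0=f_0+W(t)\chi_t$ and $\Delta=\mathcal Cf'_0-\mathcal Cf_0$. For $a\ge1$,
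$$f'_a(u)-f_a(u)=\sum_{x\in H_1\times\dots\times H_a}\Big(\prod_{j\le a}\chi_{j,x_j}(u_j)\Big)\Delta(x,u_{a+1},\dots,u_v).\tag{3}$$

At a point $u'=(x,u_{a+1},\dots,u_v)$, the value $\Delta(u')$ is zero unless $\chi_t$ is nonzero at $u'$ or at one of its four shifts. This requires
$$x=\big((t+o)\bmod h_j\big)_{j\le a}\quad\text{for some }o\in\{0,1,R-1,R,R+1\}.$$
So only five explicitly known terms of (3) need to be computed.

Finally, $\Pi_0=0$, and for $t\le t_0$ the polynomial $f_0$ is an explicit sum of at most $t_0$ terms. Adding the first $t_0$ increments (3) gives $\Pi_{t_0}(u)$. ∎

**Lemma 7** (*Checking*). There is a randomised procedure that takes $t\ge t_0$, an oracle $g:\mathbb F^v\to\mathbb F^{v+1}$ and a small list of points, and runs in small time.

1. If $g=\Pi_t$, it returns the values of $\Pi_t$ on the list.
2. For every $g$, except with probability $2^{-\ell^2}$, it either rejects or returns those values.

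*Proof.* We may assume $t\le N$. We claim that $\Pi_t$ is the only tuple of polynomials $(g_0,\dots,g_v)$ satisfying

- (a) $g_0=I_ag_0$ for all $a$;
- (b) $g_1=I_1\mathcal Cg_0$, and $g_a=I_ag_{a-1}$ for $a\ge2$;
- (c) $g_v=\sum_{i\in J_t}g_v([i])\chi_i$;
- (d) $g_0([i])=W_t(i)$ for $i\in J_t$.

Indeed, (b) makes $g_v$ the Lagrange interpolant of $\mathcal Cg_0$ on $H$. Given (b), condition (c) therefore says exactly that $i\mapsto g_0([i])$ satisfies (2). By Lemma 5, (c) and (d) then hold exactly when this function is $W_t$. Condition (a) determines $g_0$ from its values on $H$, and (b) determines the other components. This proves the claim.

The procedure first applies the low-degree test $O(d^2\ell^2)$ times to each component of $g$, and rejects on any failure. A component with failure probability above $\rho_0$ escapes with probability at most $2^{-\ell^2}/3$.

Otherwise, every component $g_a$ is within distance $2\rho_0$ of a polynomial $\hat g_a$ of degree at most $d$. For every point $x$,
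$$\Pr_y[g_a^y(x)\ne\hat g_a(x)]\le2\rho_0(d+1)<1/10.$$
Taking majorities of $O(\ell^2)$ trials thus evaluates $\hat g$ at any small number of points, with total error at most $2^{-\ell^2}/3$.

Using these evaluations, the procedure checks (d) directly and checks (a)–(c) at $\ell^2+2$ random points. The identities have degree at most $d^2<q/2$, so a false one survives with probability at most $2^{-\ell^2}/4$. If all checks pass, the procedure returns the values of $\hat g$ on the list. When $g=\Pi_t$, every evaluation is correct and every check passes. ∎

### 3.3 Sketches

Put $b=2^{3\lambda}$, $w=20m$ and $\mathcal T=\{t_0,\dots,t_0+b^v\}$. Then $w\le b<q$ and $b^v\ge N$. Let $e_1,\dots,e_v$ be the standard basis of $\mathbb F^v$. We need the predictor to succeed on two kinds of sequence:
$$\big(\Pi_t(u+je_a)\big)_{j=1}^b\qquad\text{and}\qquad\big(\Pi_{t+jb^i}(u)\big)_{j=1}^b,\tag{4}$$
where $t\in\mathcal T$, $u\in\mathbb F^v$, $1\le a\le v$ and $0\le i<v$.

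In binary, each has length $L=b(v+1)\lceil\log q\rceil$. Each is computable in time $2^{O(\ell)}$ from $z,\ell,m$ and its indices, which together take $O(\ell)$ bits. By (K1), all have $Kt\le c\ell$ for a constant $c$. These are the $L$ and $c$ of Theorem 4.

Fix a $(c\ell,L,m)$-predictor $P$. By feeding $P$ its own guesses, we obtain a predictor $\hat P$ for whole symbols of $\mathbb F^{v+1}$, with invalid codes read as zero. Whenever $\hat P$ gets a symbol wrong, the first wrong bit is an error of $P$ on the true string. So $\hat P$ makes at most $m$ errors on each sequence in (4).

Given $w$ symbols, let $V$ return the most frequent of the $w$ votes obtained by applying $\hat P$ to the last $j$ symbols, for $0\le j<w$. Define the error sets
$$Z_{t,a}=\{u:V(\Pi_t(u-we_a),\dots,\Pi_t(u-e_a))\ne\Pi_t(u)\},$$
$$Z'_{t,i,j}=\{u:\hat P(\Pi_{t+b^i}(u),\dots,\Pi_{t+(j-1)b^i}(u))\ne\Pi_{t+jb^i}(u)\}.$$
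Call a set **sparse** if its density is at most $1/10$.

**Lemma 8.** Every $Z_{t,a}$ is sparse. For each $t$ and $i$, the set $Z'_{t,i,j}$ is sparse for all but at most $10m$ values $j\in\{1,\dots,b\}$.

*Proof.* Let $u$ be uniform. Vote $j$ predicts symbol $j+1$ of the first sequence in (4), based at the uniform point $u-(j+1)e_a$. The expected number of wrong votes is therefore at most $m$. If $V$ errs, at least $w/2=10m$ votes are wrong. Markov's inequality gives the first claim.

For the second, the densities of the $Z'_{t,i,j}$ sum over $j$ to at most $m$. ∎

We next correct prediction errors along the translates of one curve. This idea comes from the extractors of Ta-Shma, Zuckerman and Safra (2006) and Shaltiel and Umans (2005).

Choose $\Gamma:\mathbb F\to\mathbb F^v$ with independent uniformly random coordinate polynomials of degree less than $d$. Call $\Gamma$ **good** if, for each sparse error set $Z$ above and each $x\in\mathbb F^v$, fewer than $q/3$ values $s$ satisfy $\Gamma(s)+x\in Z$.

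**Lemma 9.** $\Gamma$ is good with probability at least $0.99$.

*Proof.* The error sets do not depend on $\Gamma$, and the points $\Gamma(s)$ are uniform and $d$-wise independent. Fix $Z$ and $x$, and count the $d$-element sets of parameters $s$ that all land in $Z$. By Markov's inequality, the failure probability is at most
$$10^{-d}\binom qd\Big/\binom{\lceil q/3\rceil}{d}\le\Big(\frac{q}{10(q/3-d)}\Big)^d\le2^{-d}.$$
There are $2^{O(\ell)}$ pairs $(Z,x)$, while $d\ge2^{\sqrt\ell}$. A union bound finishes the proof. ∎

The **trace** of $\Pi_t$ at $x$ is the table $(\Pi_t(\Gamma(s)+x))_{s\in\mathbb F}$. Its components are univariate polynomials of degree less than $d^2<q/3$, so unique decoding corrects fewer than $q/3$ wrong entries. The **sketch** $\sigma_t$ consists of the traces at all $x\in\{1,\dots,w\}^v$. It has small length.

**Lemma 10** (*Decompressing*). There is a deterministic procedure, using $P$ and $\Gamma$, that evaluates a function $\mathrm{Dec}(\sigma):\mathbb F^v\to\mathbb F^{v+1}$ in small time for every purported sketch $\sigma$. If $\Gamma$ is good and $t\in\mathcal T$, then $\mathrm{Dec}(\sigma_t)=\Pi_t$.

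*Proof.* Suppose we know the traces at $x-we_a,\dots,x-e_a$. Applying $V$ separately for each $s$ gives the trace at $x$, except where $\Gamma(s)+x\in Z_{t,a}$. If $\Gamma$ is good, unique decoding removes these errors. So $w$ consecutive traces in direction $e_a$ yield all traces in that direction within $q$ steps.

To evaluate at $u$, put $x=u-\Gamma(0)$ and proceed in stages $a=1,\dots,v$. Before stage $a$, we hold the traces at
$$\{(x_1,\dots,x_{a-1})\}\times\{1,\dots,w\}^{v-a+1}.$$
For each setting of the last $v-a$ coordinates, step in direction $e_a$ until coordinate $a$ equals $x_a$. After stage $v$, we hold the trace at $x$. Its entry at $s=0$ is $\Pi_t(u)$.

There are at most $vw^vq$ steps, each taking small time. On other inputs $\sigma$, we let any failed decoding return zero. ∎

### 3.4 Jumping ahead

*Proof of Theorem 4.* The algorithm draws $\Gamma$ and computes $\sigma_{t_0}$ by Lemma 6. It has two small-time operations.

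- $\mathrm{Step}(t,\sigma)$ applies Lemma 6 to $\mathrm{Dec}(\sigma)$ at all points used in a sketch.
- $\mathrm{Check}(t,\sigma)$ applies Lemma 7 to $\mathrm{Dec}(\sigma)$ and those same points.

If $\Gamma$ is good, then $\mathrm{Step}(t,\sigma_t)=\sigma_{t+1}$ and $\mathrm{Check}(t,\sigma_t)=\sigma_t$. On any input, Check returns $\sigma_t$ or rejects, except with probability $2^{-\ell^2}$.

The procedure $\mathrm{Jump}(t,i,\sigma)$ is intended to turn $\sigma_t$ into $\sigma_{t+b^i}$. For $i=0$, it calls Step. For $i>0$, it sets $\xi_0=\sigma$ and does the following for $j=1,\dots,b$.

1. For each entry of a sketch, apply $\hat P$ to the corresponding entries of $\xi_1,\dots,\xi_{j-1}$. Apply unique decoding to each resulting trace, obtaining a guess $\xi$.
2. Run $\mathrm{Check}(t+jb^{i-1},\xi)$. If it returns a sketch, let $\xi_j$ be that sketch.
3. Otherwise, put $\xi_j=\mathrm{Jump}(t+(j-1)b^{i-1},\,i-1,\,\xi_{j-1})$.

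It then returns $\xi_b$. The whole algorithm aborts if any invocation attempts more than $10m$ direct recursive calls.

The algorithm runs $\mathrm{Jump}(t_0,v,\sigma_{t_0})$. It decompresses the result and reads component $0$ at the point $[TR+1]$.

There are at most $(v+1)(10m)^v$ invocations, and each does a small amount of work outside its recursive calls. So the total time is small. In particular, with probability at least $0.98$, the curve is good and no call to Check returns a wrong sketch.

Assume this event. We show by induction on $i$ that a call given $\sigma_t$ returns $\sigma_{t+b^i}$ without aborting. The case $i=0$ is immediate. For $i>0$, every $\xi_j$ equals $\sigma_{t+jb^{i-1}}$, whether it comes from Check or from the recursive call. If $Z'_{t,i-1,j}$ is sparse, every predicted trace has fewer than $q/3$ errors. The guess is then correct, and Check accepts it. By Lemma 8, at most $10m$ values of $j$ need a recursive call.

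The final sketch therefore decompresses to $\Pi_N$, and the algorithm reads $W(TR+1)$. ∎

## 4 Loss bounds from tests

In this section we obtain the error bound of a speed prior using only a test. It is essential that the queries are short and that we never pay the running time of the source.

**Theorem 11** (*Bound on prediction loss from a test*). For every $\varepsilon>0$ there are a constant $c_\varepsilon$ and a randomised algorithm with the following property. Given an $\varepsilon$-test, a sufficiently large $k$, and $2\le L\le2^k$, it implements a $(k,L,c_\varepsilon k)$-predictor with probability at least $0.99$. Each prediction takes time $(kL)^{O_\varepsilon(1)}$ and makes queries of length $O_\varepsilon(k)$.

The proof combines the hybrid argument (Yao, 1982), reconstruction by list decoding (Sudan, Trevisan and Vadhan, 2001), and the halving algorithm (see Littlestone, 1988). The hybrids are placed adaptively, at positions where the predictor has failed.

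Let $K$ be a large constant depending on $\varepsilon$, and put
$$g=\lceil\log(kL)\rceil,\qquad r=\lceil k/g\rceil+K,\qquad\kappa=Kg,\qquad n=(r+6)\kappa,\qquad\gamma=\frac1{4r}.$$
Then $k\le n=O_\varepsilon(k)$.

Let $\mathbb K$ be the field with $2^{3\kappa}$ elements. For a string $Y$ of length at most $L$, let $p_Y$ be the polynomial with coefficient sequence $Y1$, constant term first. For a seed $s=(s_1,s_2)\in\mathbb K^2$, let $G_s(Y)$ be the first $\kappa$ bits of $s_2p_Y(s_1)$.

A **context** is a tuple $\mathbf Y=(Y_1,\dots,Y_j)$ of such strings, with $j\le r$. With $\alpha$ the acceptance probability of the test, put
$$\Phi(\mathbf Y)=\mathbb E_{s,x}\big[\alpha\big(s\,G_s(Y_1)\cdots G_s(Y_j)\,x\big)\big],$$
where $x$ is uniform of length $(r-j)\kappa$. For $j<r$, say that $Y$ is **expected after** $\mathbf Y$ if $\Phi(\mathbf Y,Y)\ge\Phi(\mathbf Y)+\gamma$.

**Lemma 12.** If $Y_1,\dots,Y_r$ are prefixes of a string $y\in\mathbb B^L$ with $Kt(y)\le k$, then some $Y_j$ is expected after $(Y_1,\dots,Y_{j-1})$.

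*Proof.* A fixed machine prints $s\,G_s(Y_1)\cdots G_s(Y_r)$ from $K,k,L,s$, an optimal program for $y$, and the $r$ prefix lengths. Since $k\le rg$ and $\kappa\le rg$, this takes $O(rg)$ input bits and $2^{O(rg)}$ steps, with constants independent of $K$. By (K1), the output has complexity $O(rg)=O(n/K)$, which is at most $\varepsilon n$ for large $K$.

Thus $\Phi(Y_1,\dots,Y_r)\ge\Phi(\emptyset)+1/4$, and one of the $r$ increments is at least $\gamma$. ∎

**Lemma 13.** Given a context $\mathbf Y$ of length $j<r$ and $0<\eta<1/2$, we can compute in time $2^{O(\kappa)}\log(1/\eta)$ a list $\mathcal L(\mathbf Y)$ of $2^{O(\kappa)}$ strings. With probability at least $1-\eta$, it contains every string expected after $\mathbf Y$.

*Proof.* For all seeds $s$ and all $a\in\mathbb B^\kappa$, estimate by sampling the probability that the test accepts
$$s\,G_s(Y_1)\cdots G_s(Y_j)\,a\,x$$
for uniform padding $x$. Call the estimates $F(s,a)\in[0,1]$. With probability $1-\eta$, all are accurate to within $\gamma/4$.

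For $s_1,u\in\mathbb K$, put
$$\theta(s_1,u)=\mathbb E_{s_2}\big[F(s,(s_2u)_{1:\kappa})\big]-\mathbb E_{s_2,a}[F(s,a)],\qquad X_{s_1}=\{u:\theta(s_1,u)\ge\gamma/4\}.$$
The maps $u\mapsto(s_2u)_{1:\kappa}$ form a universal family. Leftover hashing therefore gives $|X_{s_1}|\le2^{\kappa+2}/\gamma^2$. So there are at most $2^{4\kappa+2}/\gamma^2$ points $(s_1,u)$ with $u\in X_{s_1}$.

If the estimates are accurate and $Y$ is expected, then $\mathbb E_{s_1}[\theta(s_1,p_Y(s_1))]\ge\gamma/2$. Since $\theta\le1$, the polynomial $p_Y$ passes through at least $\gamma2^{3\kappa}/4$ of these points. This exceeds the list-decoding threshold provided that
$$2^\kappa>256r^2\sqrt L.$$
The inequality holds for large $K$, because $2^\kappa\ge(kL)^K$ and $r\le k+K$. Sudan's algorithm now produces the list. ∎

*Proof of Theorem 11.* Each list is computed once and stored. There are $2^{O_\varepsilon(k)}$ contexts consisting of prefixes of a single $y\in\mathbb B^L$ with $Kt(y)\le k$. Choose $\eta=2^{-O_\varepsilon(k)}$ so that, with probability $0.99$, Lemma 13 succeeds for all of them.

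The predictor replays the history, maintaining a context $\mathbf Y$ that is initially empty. At position $i$, it takes a majority vote among the strings of $\mathcal L(\mathbf Y)$ that properly extend $y_{<i}$, predicting $0$ on a tie. If it errs and $y_{1:i}\notin\mathcal L(\mathbf Y)$, it appends $y_{1:i}$ to the context. If the context reaches length $r$, it predicts $0$ from then on.

Suppose $Kt(y)\le k$. No appended string is expected after its predecessors, so by Lemma 12 the context never reaches length $r$. While the context stays fixed, every error at least halves the number of voters. An error with no voters changes the context. Each context therefore accounts for $O(\kappa)$ errors, and the total is $O(r\kappa)=O_\varepsilon(k)$. ∎

## 5 Time complexity

We now apply the two reductions to $Kt$ and the speed priors. An approximation *within a factor $B$* of $S(x)$ is a number in $[S(x)/B,\,BS(x)]$.

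### 5.1 Upper bounds

Filan et al. (2016) approximate $S_{\rm Fast}$ to any fixed relative error in deterministic time $2^{O(n)}$. For $S_{Kt}$, their bound is doubly exponential. Sampling removes one exponential.

**Proposition 14** (*$S_{Kt}$ in randomised exponential time*). $S_{Kt}$ can be approximated to any fixed relative error $\varepsilon$ in randomised time $2^{O(n)}$.

*Proof.* $S_{Kt}(x)$ is the expectation of $1/t$, where $t$ is the time $U$ takes to print $x$ on uniformly random input. By (1) and (K1), it is at least a known number $\beta=2^{-O(n)}$. Stopping $U$ after $\lceil2/(\varepsilon\beta)\rceil$ steps changes the expectation by at most $\varepsilon\beta/2$. An average of $O((\varepsilon\beta)^{-2})$ samples estimates the truncated expectation to within $\varepsilon\beta/2$. ∎

### 5.2 Lower bounds

**Theorem 15** (*Uniform reduction from exponential time*). Every language in $\mathsf E$ can be decided in randomised time $2^{O(\sqrt{n\log n})}$, with queries of length $O(n)$ to any one of the following:

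1. an $\varepsilon$-test, for any fixed $\varepsilon>0$;
2. the set $R_{Kt}$;
3. a possibly randomised approximation of $S_{\rm Fast}(x)$ or $S_{Kt}(x)$ within a factor $2^{|x|/3}$.

Consequently, if $\mathsf E$ is hard, none of these can be implemented in randomised time $2^{o(n)}$.

*Proof.* For a test, apply Theorem 4 with $\ell=O(n)$ and $m=c_\varepsilon c\ell$. Theorem 11, with $k=c\ell$, supplies the predictor.

By (K2), the complement of $R_{Kt}$ is a $1/3$-test.

Given an approximation of either prior, accept $x\in\mathbb B^n$ when the estimate is at least $2^{-n/2}$. By (1), a correct estimate causes acceptance whenever $Kt(x)\le n/12$. It causes acceptance only if $S(x)\ge2^{-5n/6}$, which holds for at most a $2^{-n/6}$ fraction of strings. Allowing error probability $1/3$ leaves an advantage of $1/3-o(1)$, so this is a $1/12$-test. ∎

Thus, if $\mathsf E$ is hard, both priors have exponential randomised complexity. The next result identifies an obstacle to making Proposition 14 deterministic.

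**Proposition 16.** If $S_{Kt}$ can be approximated within a factor $2$ in deterministic time $2^{O(n)}$, then $\mathsf E$ is hard.

*Proof.* Let $x^{(n)}$ be the first string of length $n$ whose estimate is at most $2^{1-n}$. It exists because $S_{Kt}$ is a semimeasure. It is computable in time $2^{O(n)}$ and satisfies $S_{Kt}(x^{(n)})\le2^{2-n}$.

Suppose $\mathsf E$ is not hard. Then for each $\delta>0$, a randomised machine given $n$ prints $x^{(n)}$ with probability at least $1/2$ in time $O(2^{\delta n})$. Letting $U$ read $n$ and the coins from its input gives $S_{Kt}(x^{(n)})\ge2^{-O(\delta n)}$ for large $n$, with a constant depending only on $U$. For small $\delta$, this is a contradiction. ∎

### 5.3 Prediction in fixed polynomial time

The condition $Kt(y)=O(\log|y|)$ says that $y$ is printed in polynomial time by a program of logarithmic length. A fast universal predictor would handle all such strings in a polynomial time whose degree does not depend on the source. We allow it to know the length of the string.

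**Theorem 17** (*Exact condition for fast universal prediction*). The following are equivalent.

1. $\mathsf E\subseteq\mathsf{BPTIME}(2^{\delta n})$ for every $\delta>0$.
2. There is a constant $a$ such that, for every $C$, some randomised predictor takes time $O(n^a)$ per prediction and makes $O(\log n)$ expected errors on every $y\in\mathbb B^n$ with $Kt(y)\le C\log n$.
3. Statement 2 holds with $n^{o(1)}$ expected errors.
4. For every $\delta>0$, $\lceil Kt\rceil$ is computable in randomised time $O(2^{\delta n})$.
5. For every $\delta>0$, $S_{\rm Fast}$ can be approximated within a factor $2$ in randomised time $O(2^{\delta n})$.
6. For some $\varepsilon>0$ and every $\delta>0$, there is an $\varepsilon$-test running in time $O(2^{\delta n})$.

*Proof.* Both $\lceil Kt\rceil$ and an approximation of $S_{\rm Fast}$ have $O(n)$ output bits and are computable in time $2^{O(n)}$. Hence 1 implies 4 and 5. Each of these implies 6 by the proof of Theorem 15, and 6 implies 1 by that theorem. Clearly 2 implies 3. Two implications remain.

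*1 implies 2.* Assume $C\ge1$, and put $k=\lceil C\log n\rceil$. Consider the majority vote among the strings of length $n$ and complexity at most $k$ that agree with the history. By (K2), it makes at most $k$ errors on any of these strings.

To compute the vote at position $i$, choose a random $5k$-bit prime $p$ and replace the history, read as an integer, by its residue modulo $p$. Fewer than $2^{k+1}n$ primes confuse the history with a different prefix of the same length of a candidate. The probability of confusion is therefore $o(1/n)$.

The vote among candidates with the given residue is a function of $(1^k,n,i,p)$ and that residue. This input has length $O(k)$, and the function is in $\mathsf E$ by (K2). Taking $\delta$ small in terms of $C$, we compute it in randomised time $O(n)$. After $O(\log n)$ repetitions, the total failure probability per prediction is at most $1/n$. This gives at most $k+1$ expected errors, in a polynomial time whose degree is independent of $C$.

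*3 implies 1.* Let $M$ run in time $2^\ell$, where $|z|\le\ell=O(|z|)$, and take $c$ from Theorem 4. By (K1), there is a constant $c'$ such that padding a string of complexity at most $c\ell$ with zeros, to any length at most $2^\ell$, leaves its complexity at most $c'\ell$.

Fix $0<\delta<1/2$. Put $n=2^{\lceil\delta\ell\rceil}$ and $C=c'/\delta$. Put $m=2^{\lceil\eta\ell\rceil}$, where the constant $\eta>0$ is small enough that $L$ and the running time in Theorem 4 are at most $n$.

Run the predictor from statement 3 with horizon $n$. By padding, for large $\ell$ it makes at most $n^{o(1)}\le m/3$ expected errors on each $y\in\mathbb B^L$ with $Kt(y)\le c\ell$. Lemma 3 and Theorem 4 now decide whether $M$ accepts $z$ in time $n^{O(1)}$, with an exponent independent of $\delta$. This is $2^{O(\delta|z|)}$, and $\delta$ was arbitrary. ∎

## 6 Discussion

A universal predictor appears to have an easier task than a simulator: it is shown the true history and is allowed to be wrong. Theorem 4 shows that these advantages save at most a subpolynomial factor in the running time $T$, up to a constant factor in the complexity bound. The reductions use only independent runs of the predictor or test, so Theorem 17 also holds with quantum algorithms in place of randomised ones throughout.

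It is useful to compare this with other efficient forms of induction. The predictor of Vovk (1989) runs in a polynomial time that depends on a chosen time bound for the source. By Theorem 17, such dependence is necessary for randomised predictors if $\mathsf E$ is hard, even on deterministic sources. Hirahara and Nanashima (2025) obtain prediction of stochastic sources from algorithms for time-bounded Kolmogorov complexity, in time polynomial in that of the source. Theorem 11 treats individual strings, and its queries have length only logarithmic in the source's running time when the program is short.

Hirahara (2020) gives polynomial-time uniform reductions from exponential time to unbounded Kolmogorov complexity. There, running time is free, so the relevant descriptions are short enough to enumerate. For $Kt$, that enumeration would cost as much as running the computation. Unconditional randomised lower bounds are known for randomised variants of $Kt$ (Oliveira, 2019; Hu, Manor and Oliveira, 2026). For $Kt$ itself, a superpolynomial bound would separate $\mathsf{EXP}$ from $\mathsf{BPP}$.

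Three questions remain open here. First, our reduction takes subexponential time, and we have not shown that $R_{Kt}$ is $\mathsf{EXP}$-complete under randomised polynomial-time reductions. Second, our tests must recognise complexity up to $\varepsilon n$. Polynomial-time average-case derandomisation from the hardness of $\mathsf E$ would call for handling tests that recognise only complexity $O(\log n)$. Third, we do not know whether the exponential randomised lower bound for $S_{Kt}$ holds without an assumption.
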